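# UNIFORM BOUNDS FOR MAXIMUM LIKELIHOOD KRIGING OF RESPONSES WITH POLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies uniform bounds for stochastic kriging with the Gaussian kernel when both the process variance and the length scale are fitted by maximum likelihood. The mean response is analytic on an interval but need not lie in the reproducing kernel Hilbert space. The M/M/1 response $x/(1-x)$ is an example. For every such response that is not entire, the simultaneous credible band has coverage tending to zero along a sequence of budgets, even with known noise variances. In contrast, the log-determinant bound can do without its norm term. For every nonzero analytic response, its coverage tends to one outside a set that contains $O(\ln^5 s)$ of the first $s$ doublings of the budget. Exceptional budgets can occur, but there are none for a rational response with a pole.

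## 1 INTRODUCTION

Stochastic kriging (SK, Ankenman et al. 2010) supplies a predictive mean $\mu$ and a predictive variance $\sigma^2$ for the response of a simulation model. A uniform bound $\mu\pm\beta\sigma$ is meant to contain the whole response surface. The multiplier $\beta$ can be taken from the posterior distribution, exactly or through a Bonferroni correction. It can also be taken from the bound of Kirschner and Krause (2018), which combines a log-determinant with the norm of the response in the reproducing kernel Hilbert space (RKHS).

Zhang and Chen (2022) adapt the latter bound to estimated noise variances and compare the two approaches on an M/M/1 queue. With many replications the log-determinant bounds cover, whereas the Bonferroni band does not, and a larger budget does not help it. Their response $x/(1-x)$ has a pole, so its norm is infinite for every Gaussian kernel, the customary kernel in SK. This raises a question separate from variance estimation. *Once the kernel is fitted by maximum likelihood, is the posterior band valid for such a response, and can the log-determinant replace the missing norm?*

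The closest earlier work is that of Hadji and Szabó (2021). In a sequence model that imitates the Gaussian kernel, they show that $L^2$ credible balls undercover self-similar functions of finite smoothness. They restore coverage by a logarithmic inflation under a tail condition of the kind introduced by Szabó et al. (2015). Analytic responses are the favorable case for this kernel, with nearly parametric rates after rescaling (van der Vaart and van Zanten 2009). Karvonen and Oates (2026) warn that its conditional variance decays too quickly. Xu and Stein (2017), Pramanick and Karvonen (2026), and Qaqish et al. (2026) study its parameter estimates. We know of no coverage theorem for uniform bounds that treats the actual kernel, both fitted parameters, and analytic responses outside the RKHS.

In this paper, we answer both parts of the question without any self-similarity assumption. The main tool is a strict inequality between the log-determinant and the effective dimension. It forces maximum likelihood to leave a squared bias comparable to the predictive variance. Section 2 reviews SK and its likelihood. Section 3 proves the main results. Section 4 returns to the M/M/1 queue and concludes.

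## 2 REVIEW ON STOCHASTIC KRIGING WITH MAXIMUM LIKELIHOOD

We rescale the input space to $\mathcal X=[-1,1]$ and consider experiments $m=1,2,\dots$ with growing budgets.

**Assumption 1** Experiment $m$ has $k$ equispaced design points spanning $\mathcal X$, with $n$ replications each. The budget $N=kn$ doubles from each experiment to the next, and $k\ge N^\alpha$ for a fixed $\alpha>0$. The outputs are independent and normal, with mean $f(x_i)$ and variance $\mathsf V(x_i)$ at $x_i$. The function $\mathsf V$ is known, positive, and Lipschitz. The function $f\not\equiv0$ is analytic in a complex neighborhood of $\mathcal X$.

Let $K_\theta(x,y)=e^{-\theta(x-y)^2/2}$. Its RKHS $\mathcal H_\theta$ has the orthonormal basis $\psi_j(x)=(\theta^j/j!)^{1/2}x^je^{-\theta x^2/2}$. It consists of the entire functions, real on $\mathbb R$, for which
$$\|g\|_\theta^2=\frac\theta\pi\int_{\mathbb C}|g(w)|^2e^{-2\theta(\operatorname{Im}w)^2}\,d^2w<\infty ,$$
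and these satisfy $|g(w)|\le\|g\|_\theta e^{\theta(\operatorname{Im}w)^2}$.

Write $\mathbf K$ for the kernel matrix, $\mathbf k(x)=(K_\theta(x,x_i))_i$, $\Sigma=\operatorname{diag}(\mathsf V(x_i)/n)$, and $\bar{\mathbf y}$ for the vector of sample means. For parameters $\xi=(\tau,\theta)$,
$$\mu(x)=\mathbf k(x)^\top(\mathbf K+\tau^{-2}\Sigma)^{-1}\bar{\mathbf y},\qquad \sigma^2(x)=\tau^2\big(1-\mathbf k(x)^\top(\mathbf K+\tau^{-2}\Sigma)^{-1}\mathbf k(x)\big).$$
Define the log-determinant $\gamma$ and the effective dimension $J$ by
$$A=\tau^2\Sigma^{-1/2}\mathbf K\Sigma^{-1/2},\quad H=A(I+A)^{-1},\quad \gamma=\ln\det(I+A),\quad J=\operatorname{tr}H .$$
The nominal uniform bound (Lemma 1 in Zhang and Chen 2022) has the multiplier
$$\sqrt{\gamma+2\ln(1/\delta)}+\|f\|_\theta/\tau. \tag{1}$$

Decompose $\Sigma^{-1/2}\bar{\mathbf y}=F+z$, where $F$ is its mean and $z$ is standard normal. Up to a term free of $\xi$, minus twice the log-likelihood is
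$$\Lambda=M+2z^\top(I-H)F-z^\top Hz,\qquad M=\gamma+R,\qquad R=F^\top(I-H)F. \tag{2}$$
The estimate $\hat\xi$ minimizes $\Lambda$ over $\tau\ge0$ and $\theta_0\le\theta\le N$, where $\theta_0>0$ is fixed. Hats denote evaluation at $\hat\xi$.

With $\|g\|_N^2=\sum_i ng(x_i)^2/\mathsf V(x_i)$, we have the standard identities
$$R=\min_g\big\{\|f-g\|_N^2+\tau^{-2}\|g\|_\theta^2\big\},\qquad \sigma^2(x)=\sup_g\frac{g(x)^2}{\|g\|_N^2+\tau^{-2}\|g\|_\theta^2}. \tag{3}$$
The minimizer $g_\xi$ is the predictor computed from noise-free data. Its squared bias is
$$B=\|f-g_\xi\|_N^2=|(I-H)F|^2\le R .$$

Throughout, $L=\ln N$, $\ell=\ln(e+L/\theta)$, and $d\nu=dx/(2\mathsf V(x))$. The positive constants $c,C$ do not depend on $m$ or $\xi$, and all statements are for large $m$. "With high probability" means with probability tending to one.

We use three facts about a polynomial $P$ of degree at most $j\ge1$. First, $|P|\le C^j\|P\|_{L^2(\mathcal X)}$ on any fixed compact subset of $\mathbb C$. Second (Nevai 1986),
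$$\sup_P\frac{P(x)^2}{\int_{\mathcal X}P^2}\asymp\varrho_j(x):=\frac{j}{\sqrt{1-x^2}+1/j},\qquad x\in\mathcal X. \tag{4}$$
Third, by (4) and Markov's inequality for derivatives, the Riemann sum of $P^2/\mathsf V$ has relative error $O(j^4/k)$. Hence
$$\|P\|_N^2=(1+O(N^{-\alpha/2}))\,N\!\int P^2d\nu\qquad\text{for }j\le CL. \tag{5}$$

## 3 MAIN RESULTS

Section 3.1 locates the maximum likelihood estimate and relates its bias to the growth of $\min M$ with the budget. Section 3.2 treats credible bands, and Section 3.3 treats the log-determinant bound. Auxiliary results are proved in Appendix A.

### 3.1 The Likelihood across Budgets

**Lemma 1** Under Assumption 1, there is a constant $D$ for which $\Xi=\{\xi:\theta_0\le\theta\le N,\ M\le DL^2\}$ is nonempty and has the following properties.

(a) On $\Xi$,
$$cL^{-2}\le\tau^2\le e^{CL\sqrt\ell},\qquad \theta/L\le C(\gamma/L^2)^2,\qquad J\le CL .$$
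Moreover, every $g\in\mathcal H_\theta$ is within $N^{-30}\|g\|_\theta/\tau$, uniformly on $\mathcal X$, of a polynomial of degree at most $CL/\sqrt\ell$.

(b) On an event $\mathcal E$ of high probability, $\hat\xi\in\Xi$, $|z|^2\le3k$, and every $\xi\in\Xi$ satisfies
$$z^\top Hz\le CL,\qquad |\Lambda-M|\le C(L+\sqrt{LB}). \tag{6}$$
The bounds (6) persist when $\tau$ and $\theta$ change by bounded factors.

The proof is in Appendix A. By Lemma 1 and the analyticity of $f$, the functions $f$, $g_\xi$ and, on $\mathcal E$, $\mu$ are within $N^{-29}$ of polynomials of degree $CL$. We therefore apply (4) and (5) to them and their differences, without displaying the negligible errors.

Let $G_m$ be the minimum of $M$ in experiment $m$, attained at $\xi^\circ\in\Xi$. Put $\Delta_m=|G_m-G_{m-1}|$. The next lemma is a finite-difference relative of the mismatched estimation identity of Verdú (2010).

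**Lemma 2** For each fixed integer $r$ and every $\xi\in\Xi$ in experiment $m$,
$$G_{m+r}\le M+rJ\ln2+(2^r-1)B+C_r. \tag{7}$$
Furthermore, $\sum_{m\le s}\Delta_m\le Cs^2$,
$$\hat M\le G_m+C\big(L+\sqrt{L\hat B}\big)+O_P\big(\sqrt{1+\Delta_m}\big), \tag{8}$$
and $\hat B\le C(L+\Delta_m)$ with high probability.

*Proof.* Use $g_\xi$ in (3) for experiment $m+r$. By (5), the value of $R$ there is at most $R+(2^r-1)B+o(1)$. By Lemma 6, the value of $\gamma$ there is $\ln\det(I+2^rA)+o(1)$. The function $t\mapsto\ln\det(I+e^tA)$ has derivative $J$ at zero. Its second derivative is at most $e^{|t|}\operatorname{tr}(H-H^2)\le Ce^{|t|}$, by Lemma 7. This proves (7).

Taking $r=-1$ gives
$$B/2\le M-G_{m-1}+C. \tag{9}$$
At $\xi^\circ$ this shows that $G_m-G_{m-1}\ge-C$ and $B(\xi^\circ)\le2\Delta_m+C$. Since $G_s\le Cs^2$, the bound on $\sum\Delta_m$ follows.

The point $\xi^\circ$ is deterministic, so (2) gives $\Lambda(\xi^\circ)\le G_m+O_P(\sqrt{B(\xi^\circ)})$. Now $\Lambda(\hat\xi)\le\Lambda(\xi^\circ)$ and (6) yield (8). Substituting (8) into (9) bounds $\hat B$. □

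### 3.2 Undercoverage of Credible Bands

If the eigenvalues of $A$ decayed geometrically from a largest value of order $N$, then $2\gamma$ would equal $LJ$ to leading order. For the Gaussian kernel on an interval there is a strict excess.

**Lemma 3** For every $h>0$ there is $\kappa>0$ such that every $\xi\in\Xi$ with $J\ge hL$ satisfies
$$2\gamma\ge LJ+\kappa L^2 .$$

*Proof.* Define $\Psi_j$ by
$$e^{-\Psi_j(\theta)}=\frac1{j!}\int_{\mathcal X^j}\det\big(K_\theta(x_a,x_b)\big)_{a,b\le j}\,d\nu^{\otimes j}.$$

*Step 1: strict monotonicity in $\theta$.* Fix distinct points $x_1,\dots,x_j\in\mathcal X$ with kernel matrix $(K_{ab})$, and put
$$y=j+2\,\frac{\partial\ln\det(K_{ab})}{\partial\ln\theta}=j-\theta\sum_{a,b}(K^{-1})_{ab}K_{ab}(x_a-x_b)^2 .$$
The functions $g_a(t)=(2\theta/\pi)^{1/4}e^{-\theta(t-x_a)^2}$ have Gram matrix $(K_{ab})$ in $L^2(\mathbb R)$, and
$$\langle g_a',g_b'\rangle=K_{ab}\big(\theta-\theta^2(x_a-x_b)^2\big),\qquad \langle tg_a,tg_b\rangle=K_{ab}\Big(\frac{(x_a+x_b)^2}4+\frac1{4\theta}\Big).$$
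An orthonormal basis $(e_a)$ of their span therefore satisfies
$$\sum_a\|e_a'\|^2=\theta y,\qquad \sum_a\|te_a\|^2=\sum_ax_a^2+\frac y{4\theta}.$$

We apply the uncertainty principle for orthonormal families (see Jaming and Powell 2007). The operator $-d^2/dt^2+\omega^2t^2$ has eigenvalues $\omega,3\omega,5\omega,\dots$, so
$$\sum_a\|e_a'\|^2+\omega^2\sum_a\|te_a\|^2\ge\omega j^2\qquad\text{for all }\omega>0.$$
Optimizing over $\omega$ gives $y(y+4\theta j)\ge j^4$, and hence $y\ge j^3/(j+4\theta)$. Thus, if $\theta/j$ is bounded and $j$ is large, there is $c_1>0$ with
$$\Psi_j(\lambda\theta)\le\Psi_j(\theta)-c_1j^2\ln\lambda,\qquad1\le\lambda\le2. \tag{10}$$

*Step 2: scaling.* Let $X=\operatorname{diag}(x_a)$. The Harish-Chandra–Itzykson–Zuber formula (Itzykson and Zuber 1980) gives
$$\det(K_{ab})=\frac{\theta^{j(j-1)/2}}{\prod_{i<j}i!}\prod_{a<b}(x_a-x_b)^2\;e^{-\theta\operatorname{tr}X^2}\int e^{\theta\operatorname{tr}(XWXW^*)}dW,$$
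where $dW$ is Haar probability measure on the unitary group. We use two published results.

- If real diagonal matrices $X_j,X_j'$ are uniformly bounded and their spectral measures converge weakly, then $j^{-2}\ln\int e^{j\operatorname{tr}(X_jWX_j'W^*)}dW$ converges. The limit depends only on the limiting measures (Guionnet and Zeitouni 2002).
- Under the density proportional to $\prod_{a<b}(x_a-x_b)^2$ on $\mathcal X^j$, the empirical measure obeys a large deviation principle at speed $j^2$. The logarithm of the normalizing constant, divided by $j^2$, converges (Hiai and Petz 2006).

The first quantity is Lipschitz in the spectral measures for the Wasserstein distance, so its convergence is uniform and its limit is continuous. Replacing $\nu$ by Lebesgue measure changes $\Psi_j$ by $O(j)$. Stirling's formula and Varadhan's lemma now give a function $\Psi$ such that
$$\Psi_j(\theta)=j^2\Psi(\theta/j)+o(j^2),\qquad\theta_0\le\theta\le Cj. \tag{11}$$
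The error is uniform because, once the explicit power of $\theta$ is removed, $j^{-2}\Psi_j$ is uniformly Lipschitz in $\theta/j$.

*Step 3: conclusion.* Let $u=\ln(N\tau^2)\ge L-C\ln L$. Lemma 6 and the Fredholm expansion give
$$\gamma=\ln\sum_{j\ge0}e^{uj-\Psi_j(\theta)}+o(1).$$
After normalization, the summands form the law of a sum of independent Bernoulli variables with mean $J+o(1)$. By Chebyshev's inequality, some $j=J+O(\sqrt L)$ satisfies $uj-\Psi_j(\theta)\ge\gamma-C\ln L$. Note that $j\asymp L$ and $\theta\le Cj$.

Fix $\lambda_0\in(1,2)$, and set $j'=\lfloor j/\lambda_0\rfloor$ and $\lambda=j/j'$. By (11) and (10),
$$\gamma\ge uj'-\Psi_{j'}(\theta)-o(1)\ge\frac{uj}\lambda-\frac{uj-\gamma-c_1j^2\ln\lambda}{\lambda^2}-o(L^2).$$
Multiply by $\lambda^2/(\lambda-1)$ and use $\ln\lambda\ge(\lambda-1)/2$. This gives
$$(\lambda+1)\gamma\ge LJ+c_1h^2L^2/2-o(L^2).$$
Since $\gamma\le DL^2$, choosing $\lambda_0$ close enough to one proves the lemma. □

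**Theorem 1** Under Assumption 1, suppose that $f$ is not the restriction of an entire function. There are $c_0>0$ and an infinite sequence of experiments along which the following hold, with $\beta=\sqrt{2\ln\ln N}+c_0$.

(a) The fitted posterior probability of the band $\hat\mu\pm\beta\hat\sigma$ on $\mathcal X$ tends to one in probability.

(b) The probability that this band contains $f$ at all design points tends to zero.

(c) With high probability,
$$\sum_i\frac{(\hat\mu(x_i)-f(x_i))^2}{\mathsf V(x_i)}\ge(1+c_0)\sum_i\frac{\hat\sigma^2(x_i)}{\mathsf V(x_i)}.$$

In particular, for every fixed $\delta\in(0,1)$, the exact level $1-\delta$ simultaneous credible band of the form $\hat\mu\pm\beta_\delta\hat\sigma$ has coverage tending to zero along this sequence.

*Proof.* *Step 1: $G_m$ is of order $L^2$ infinitely often.* Let $\epsilon_j$ be the $L^2$ distance from $f$ to the polynomials of degree at most $j$. Since $f$ is not entire, Bernstein's theorem gives $\rho:=\limsup\epsilon_j^{1/j}>0$.

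Suppose that $G_m\le2hL^2$. At $\xi^\circ$, Lemma 1(a) gives $\theta/L\le Ch^2$. Approximating $g_{\xi^\circ}$ then places $f$ within $N^{-1/3}$, in $L^2$, of a polynomial of degree at most $a(h)L$, where $a(h)\to0$ as $h\to0$.

If this held for all large multiples $m$ of some $r\ge1$, we would have $\rho\le e^{-1/(3a(h))}$. Fix $h$ so small that this is false. Then, for every $r$, we have $G_m>2hL^2$ for infinitely many multiples $m$ of $r$.

*Step 2: the effective dimension is too small to account for this growth.* Put $h_m=\max(G_m/L^2,h)$. On $\mathcal E$, (6) gives $\hat\gamma\le\hat M\le G_m+CL^{3/2}$. Hence there is $\kappa'>0$ with
$$\hat J\le(2h_m-\kappa')L. \tag{12}$$
Indeed, this follows from Lemma 3 if $\hat J\ge hL$, and from $h_m\ge h$ otherwise.

Fix $r\ge1$ and put $\eta=r\ln2$. We claim that infinitely many multiples $m$ of $r$ satisfy
$$G_{m+r}-G_m\ge\eta L(2h_m-\kappa'/2). \tag{13}$$
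Otherwise, all large multiples satisfy $G_{m+r}\le h_m(L+\eta)^2-\eta L\kappa'/2$, and so $h_{m+r}\le\max(h_m-c/m,\,h)$. The harmonic series diverges, so eventually $h_m=h$ on these multiples. This contradicts Step 1.

*Step 3: the remainder is bias.* Suppose first that $\Delta_m\le L^{3/2}$ for all large $m$. Along the sequence in (13), combining (7), (8), and (12) gives
$$(2^r+C)\hat B\ge(\eta\kappa'/2-C)L-o_P(L).$$
Here $C$ and $\kappa'$ do not depend on $r$. A sufficiently large fixed $r$ yields $\hat B\ge cL$ with high probability.

Otherwise $\Delta_m>L^{3/2}$ infinitely often. These increments are positive, since $G_m-G_{m-1}\ge-C$. Apply (7) with $r=1$, and (8), in experiment $m-1$. They give $C\hat B\ge L^{3/2}-O_P(L)$ there.

In both cases, $\hat B\ge cL$ with high probability along an infinite sequence. Lemma 8 then proves (b) and (c).

*Step 4: posterior probability.* Let $\xi\in\Xi$. Taking $g=K_\theta(x,\cdot)$ in (3) gives $\sigma^2(x)\ge c/N$. By Lemma 5(a), the centered posterior process is a Gaussian polynomial of degree $q\le CL$, plus a remainder whose expected supremum is at most $N^{-30}$.

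Standardize this polynomial to have unit variance at each point. By Rice's formula, its supremum in absolute value exceeds $t$ with probability at most $(1+Z)e^{-t^2/2}$, where $Z$ is its expected number of zeros in $\mathcal X$. Since $Z\le q$, this probability tends to zero at $t=\sqrt{2\ln L}+c_0/2$. This proves (a). □

**Remark 1** Step 4 is not the new part of Theorem 1. The order $\sqrt{\ln\ln N}$ for the standardized posterior is also obtained by polynomial approximation in "Posterior-Width UCB" (2026).

### 3.3 The Log-Determinant Bound without Its Norm Term

**Lemma 4** On $\mathcal E$, every $\xi\in\Xi$ satisfies
$$\gamma\ge cL^2/\ell,\qquad\sup_{x\in\mathcal X}\frac{(\mu(x)-f(x))^2}{\sigma^2(x)}\le C\ell^2(L+B).$$

*Proof.* Let $P$ have degree at most $j=\lfloor cL/\ell\rfloor$, with Taylor coefficients $p_i$ at $x$. The function $g=PK_\theta(x,\cdot)$ satisfies
$$\|g\|_\theta^2=\sum_ip_i^2\,\frac{i!}{\theta^i}\le C^je^{j\ell}\int P^2\le N^{1/2}\int P^2$$
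if $c$ is small. Also $\|g\|_N^2\le CN\int P^2$. By (3) and (4), we obtain $\sigma^2(x)\ge c\varrho_j(x)/N$ whenever $\tau^2\ge N^{-1/3}$.

In that range, $J=\sum_in\sigma^2(x_i)/\mathsf V(x_i)\ge cj$. Integrating $\partial\gamma/\partial\ln\tau^2=J$ from $\tau^2=N^{-1/3}$ proves the first claim.

Next, $\|\mu-f\|_N^2\le2B+2z^\top Hz\le C(L+B)$. By (4) and (5), there is $q\le CL$ with
$$(\mu(x)-f(x))^2\le C\varrho_q(x)(L+B)/N.$$
The second claim follows because $\varrho_q/\varrho_j\le C\ell^2$. □

**Theorem 2** Under Assumption 1, consider the band obtained by deleting the norm from (1):
$$\hat\mu(x)\pm\sqrt{\hat\gamma+2\ln(1/\delta)}\;\hat\sigma(x),\qquad x\in\mathcal X. \tag{14}$$

(a) There is a deterministic set, depending on $f$ and containing $O(\ln^5s)$ of the first $s$ experiments, outside which the coverage of (14) tends to one.

(b) If $f$ is rational and not a polynomial, the coverage tends to one along all experiments. With high probability,
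$$\hat\theta\asymp\ln N,\qquad\hat\gamma\asymp\ln^2N,\qquad\hat B\le C\ln N,\qquad\sup_{\mathcal X}|\hat\mu-f|/\hat\sigma\le C\sqrt{\ln N}.$$

(c) For some $f$ satisfying Assumption 1, the coverage tends to zero along an infinite sequence of experiments.

*Proof.* (a) Call $m$ exceptional if $\Delta_m>m^2/\ln^4m$. By Lemma 2, an interval $[s,2s]$ contains $O(\ln^4s)$ exceptional indices. Summing over dyadic intervals gives the stated count. Recall that $L\asymp m$ and $\ell\le C\ln L$. For the other indices, Lemmas 2 and 4 give, with high probability,
$$\sup_{\mathcal X}\frac{(\hat\mu-f)^2}{\hat\gamma\,\hat\sigma^2}\le\frac{C\hat\ell^{\,3}(L+\Delta_m)}{L^2}\le\frac C{\ln m}.$$

(b) Write $f=P_0/Q$ in lowest terms, with $Q>0$ on $\mathcal X$. For any polynomial $P$, the polynomial $Q(f-P)$ takes the same nonzero value at a fixed root of $Q$. Polynomial growth therefore gives $\epsilon_j\ge e^{-Cj}$.

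For $\xi\in\Xi$, the function $f$ is within $N^{-1/3}$ of a polynomial of degree $CL/\sqrt\ell$. Hence $\ell\le C$. Lemmas 1 and 4 now give $\theta\asymp L$, $\tau^2\le e^{CL}$, and $\gamma\asymp L^2$.

We next show that a bounded increase of $\tau$ reduces $R$ by a fixed factor. Choose $p$ so that $\chi=(1-Q/\max_{\mathcal X}Q)^p$ satisfies $|\chi|\le1/4$ on $\mathcal X$. Then $P_1=(1-\chi)f$ is a polynomial. For $d=\lceil C'L\rceil$, let $\tilde g$ be the projection of $g_\xi$ onto $\operatorname{span}(\psi_0,\dots,\psi_d)$, and let
$$\tilde1(x)=e^{-\theta x^2/2}\sum_{i\le d/2}\frac{(\theta x^2/2)^i}{i!}.$$

The function $g_\xi$ is a combination of the $K_\theta(x_i,\cdot)$ whose coefficients have absolute sum at most $e^{CL}$. The squared projection error of each $K_\theta(x_i,\cdot)$ is a Poisson tail, at most $(e\theta/d)^d$. Likewise, $1-\tilde1$ is a Poisson tail. For large $C'$, both $|g_\xi-\tilde g|$ and $|1-\tilde1|$ are thus at most $N^{-2}$ on $\mathcal X$. Consequently $g^*=\chi\tilde g+P_1\tilde1$ satisfies
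$$f-g^*=\chi\,(f-g_\xi)+O(N^{-2}).$$

To bound the norm of $g^*$, note that $x\psi_j=\sqrt{(j+1)/\theta}\,\psi_{j+1}$. Multiplication by a fixed polynomial therefore has bounded norm on the span above. Moreover,
$$\|\tilde1\|_\theta^2=\sum_{i\le d/2}\binom{2i}i4^{-i}\le C\sqrt L,\qquad\|g_\xi\|_\theta^2\ge\sqrt{\frac\theta{2\pi}}\int_{\mathbb R}g_\xi^2\ge c\sqrt L .$$
The second bound uses the Fourier form of the norm and the closeness of $g_\xi$ to $f$. Thus $\|g^*\|_\theta\le C\|g_\xi\|_\theta$.

By (3), for a large constant $a$, the point $\xi'=(a\tau,\theta)$ has $R(\xi')\le R/4+1$. Concavity in $\tau^2$ gives $\gamma(\xi')\le\gamma+a^2J\le\gamma+CL$. Take $\xi=\hat\xi$. Then $\Lambda(\hat\xi)\le\Lambda(\xi')$ and (6) imply
$$\tfrac34\hat R\le C\big(L+\sqrt{L\hat R}\big).$$
Hence $\hat B\le\hat R\le CL$, and Lemma 4 completes the proof of (b).

(c) We use a lacunary construction in the spirit of Szabó et al. (2015). By (4), there is a polynomial $P_L$ of degree at most $L$ with unit $L^2$ norm and $P_L(1)\asymp L$. For rapidly increasing indices $m_i$, put $f=\sum_is_i$, where
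$$s_i(x)=\frac L{\sqrt{N\ln L}}\,P_L(x)e^{-\theta_0x^2/2}$$
and $N,L$ belong to experiment $m_i$. On the Bernstein ellipse with parameter $e^{1/4}$ we have $|s_i|\le CL^2e^{-L/4}$, so $f$ is analytic. Choose the indices so that $f_i=\sum_{l<i}s_l$ has $\|f_i\|_{\theta_0}^2\le L$, and $\sum_{l>i}|s_l|\le1/N$ on $\mathcal X$.

In experiment $m_i$, Lemma 5(a) and (3), applied at $\xi=(1,\theta_0)$, give $G_{m_i}\le CL^2/\ln L$. On $\mathcal E$, the same order bounds $\hat M$, and so $\hat\ell\to\infty$ by Lemma 1(a).

Hence $\hat\mu-f_i$ is, up to a negligible error, a polynomial of degree $o(L)$ with $\|\hat\mu-f_i\|_N^2\le CL^2/\ln L$. By (4), its value at $1$ is $o(s_i(1))$. Similarly, (3) and (4) give $\hat\sigma(1)=o(L/\sqrt N)$. The half-width of (14) at $1$ is thus $o(s_i(1))$, whereas the error there is $(1+o(1))s_i(1)$. □

**Remark 2** One might replace $\|f\|_\theta$ in (1) by the norm of $\hat\mu$ instead of deleting it. The likelihood equation for $\tau$ reads $\|\hat\mu\|_{\hat\theta}^2/\hat\tau^2=\hat J\le\hat\gamma$. This replacement at most doubles the width, and Theorem 2 is unchanged.

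## 4 THE M/M/1 EXAMPLE

Take $f(x)=x/(1-x)$ on $[0.3,0.9]$, with normal noise of variance $2x(1+x)/(T(1-x)^4)$ for a fixed run length $T$. Both Theorem 1 and Theorem 2(b) apply. The fitted credible band has coverage tending to zero along a sequence of budgets, while (14) has coverage tending to one along all of them. The same holds for any nonpolynomial rational response with no pole on the input interval, such as the mean M/G/1 queue length.

This agrees qualitatively with Table 2 of Zhang and Chen (2022). There the Bonferroni coverage stays between 0.35 and 0.65, while that of the nominal bound is at least 0.95. That paper does not report its kernel or fitting method, and its Bonferroni band concerns a fixed grid. Our asymptotic results therefore do not establish the cause of those particular numbers.

For rational responses, we have shown that the multiplier $\sqrt{2\ln\ln N}+c_0$ is insufficient and that $C\sqrt{\ln N}$ suffices. We have not determined the smallest valid multiplier, nor whether the credible band fails at every large budget.

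## A APPENDIX

**Lemma 5** Let $\theta_0\le\theta\le N$ and $U=L+\max(\ln\tau^2,0)$. Put $q=\lceil C_0(\sqrt{\theta U}+U/\ell)\rceil$ for a sufficiently large constant $C_0$.

(a) The Chebyshev coefficients beyond degree $q$ of the $\mathcal H_\theta$-valued function $\phi(x)=\tau K_\theta(x,\cdot)$ have norms summing to at most $N^{-30}$. Moreover, $J\le q+2$ and $\gamma\le(q+1)\ln(1+\|A\|)+1$.

(b) For integers $1\le j\le L$, we have $\ln\tau^2\le\gamma/j+2j\ell+C$.

(c) If $\|A\|\ge N^{1/3}$, then $\gamma\ge cL\min(k,\sqrt{\theta U})$.

*Proof.* (a) Choose $s$ with $\theta\sinh^2s=U$. On the Bernstein ellipse with parameter $e^s$, the norm of $\phi$ is at most $\tau e^U$. The sum in question is thus at most $(2/s)e^{3U/2-qs}$. Since $1/s\le C(\sqrt{\theta/U}+1/\ell)\le C\sqrt N$, a large $C_0$ gives $qs\ge40U$ and the first claim.

Let $\Pi_q$ be the orthogonal projection onto the vectors $\Sigma^{-1/2}(P(x_i))_i$ with $\deg P\le q$. Then
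$$\operatorname{tr}\big((I-\Pi_q)A\big)\le CN^{-59}. \tag{15}$$
This bounds $J$ and, by Fischer's determinant inequality, $\gamma$.

(b) Select $j$ design points with common spacing $d\ge1/j$. By Vandermonde's formula, their kernel determinant is $\prod_{i=1}^{j-1}(1-e^{-i\theta d^2})^{j-i}$. Also,
$$-\ln(1-e^{-i\theta d^2})\le\ln\big(1+j^2/(i\theta)\big)\le\ell+\ln(j/i).$$
The corresponding principal minor of $A$ gives $\gamma\ge j\ln(c\tau^2)-2j^2\ell$.

(c) Now let $d=2/(k-1)$. The matrix $\mathbf K$ is Toeplitz, with symbol
$$S(\omega)\propto\sum_{j\in\mathbb Z}e^{-(\omega+2\pi j)^2/(2\theta d^2)}.$$
Pairing $j$ with $-j$ gives $S(\omega)\ge S(0)e^{-\omega^2/(2\theta d^2)}$. Also $\|A\|\le Cn\tau^2S(0)$. Szegő's lower bound for Toeplitz determinants yields
$$\gamma\ge\frac k{2\pi}\int_{-\pi}^\pi\ln\big(1+c\|A\|e^{-\omega^2/(2\theta d^2)}\big)\,d\omega.$$
Put $v=\ln\|A\|\ge\max(L/3,\ln\tau^2-C)\ge cU$. The integrand is at least $cL$ for $|\omega|\le\min(\pi,d\sqrt{\theta v})$. □

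*Proof of Lemma 1.* Let $\mathcal E$ be the event that $|\Pi_jz|^2\le3\min(j,k)$ for all $j\ge L$. Chi-square tail bounds show that it has high probability. The function $f$ is within $N^{-30}$ of a polynomial of degree $CL$. Together with (15), this gives, on $\mathcal E$ and for every $\xi$,
$$z^\top Hz\le Cp,\qquad|\Lambda-M|\le C(p+\sqrt{pB}),\qquad p=\min(k,q+CL). \tag{16}$$

We first exhibit a good parameter. Take $\theta=L$, and let $P$ be the Chebyshev truncation of $fe^{\theta x^2/2}$ at degree $\lceil C'L\rceil$. For large $C'$, the function $g=Pe^{-\theta x^2/2}$ is within $1/N$ of $f$. Expansion in the $\psi_j$ gives $\|g\|_\theta^2\le e^{CL}$. With $\tau^2=e^{CL}$ we obtain $R\le C$, $q\le CL$, and $M\le CL^2$. By (16), it follows that
$$\hat M\le C(L^2+\hat p)\quad\text{on }\mathcal E. \tag{17}$$

For every $\xi$ we have $R\ge cN/(1+\|A\|)$. If $\|\hat A\|<N^{1/3}$, then $\hat R\ge cN^{2/3}$ and $\hat p\le C\sqrt{NL}$, contradicting (17). Lemma 5(c), and Lemma 5(b) with $j=\lfloor L\rfloor$, therefore give $\hat p\le C(L+\hat\gamma/L)$. Substituting in (17) gives $\hat M\le DL^2$ for a suitable $D$.

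On $\Xi$, the lower bound on $R$ gives $cN/L^2\le\|A\|\le CN\tau^2$. Lemma 5(c) then bounds $\theta$, since $L=o(k)$. Lemma 5(b) with $j=\lfloor L/\sqrt\ell\rfloor$ gives $U\le CL\sqrt\ell$. Consequently
$$q\le CL\big(\sqrt{\theta/L}\,\ell^{1/4}+\ell^{-1/2}\big)\le CL/\sqrt\ell .$$
This proves (a), and (16) proves (b). Changing $\tau$ and $\theta$ by bounded factors preserves $q\le CL$. □

**Lemma 6** Let $\xi\in\Xi$, and let $\mathcal A$ be the integral operator on $L^2(\nu)$ with kernel $N\tau^2K_\theta$. For fixed $r$, both $\ln\det(I+2^rA)$ and the value of $\gamma$ in experiment $m+r$ equal $\ln\det(I+2^r\mathcal A)+o(1)$. Also, $J=\operatorname{tr}\mathcal A(I+\mathcal A)^{-1}+o(1)$.

*Proof.* Each operator has the form $\Phi\Phi^*$, where $\Phi g=\langle g,\phi(\cdot)\rangle_\theta$ is measured in the corresponding discrete or integral norm. Truncating $\phi$ as in Lemma 5(a) changes $\Phi$ by $O(N^{-29})$ in trace norm. Both functionals are Lipschitz in $\Phi$ for that norm.

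After truncation, (5) compares the squared norms within factors $1+O(N^{-\alpha/2})$. The min–max principle compares the eigenvalues within the same factors. The functionals are $O(L^2)$, so their differences tend to zero. □

**Lemma 7** On $\Xi$, we have $\operatorname{tr}(H-H^2)\le C$.

*Proof.* Suppose that $\|v\|_\theta=1$ and $\|v\|_N^2\le N^{1/2}$. Lemma 1(a), (4), and (5) give $|v|\le N^{-1/5}$ on $\mathcal X$. Since $\theta\le CL$, the $j$th Chebyshev coefficient of $v$ is at most $2\min(N^{-1/5},e^{CL-j})$. Thus $|v|\le N^{-1/6}$ inside a Bernstein ellipse with a fixed parameter $e^s>1$. At least half of the integral defining $\|v\|_\theta^2$ therefore comes from outside this ellipse.

There the Chebyshev polynomial $T_p$ has modulus at least $\sinh(ps)$. Fix $p$ with $\sinh(ps)\ge2$. Then
$$\|T_pv\|_\theta^2\ge2,\qquad\|T_pv\|_N\le\|v\|_N. \tag{18}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A/\tau^2$, that is, of $\|\cdot\|_N^2$ relative to $\|\cdot\|_\theta^2$. Suppose that $\lambda_{j+p}\le N^{1/2}/2$. In the span of the first $j+p$ eigenfunctions, take the functions vanishing at the roots of $T_p$, and divide them by $T_p$. The quotients form a subspace of $\mathcal H_\theta$ of dimension at least $j$.

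Each unit vector $v$ in this subspace either has $\|v\|_N^2>N^{1/2}$ or satisfies (18). In both cases $\|v\|_N^2\ge2\lambda_{j+p}$. Hence $\lambda_j\ge2\lambda_{j+p}$.

It follows that each dyadic interval below $N^{1/3}$ contains at most $p$ eigenvalues $a$ of $A$. These contribute $O(1)$ to $\sum a/(1+a)^2$. The larger eigenvalues number at most $2J$ and contribute $o(1)$. □

**Lemma 8** If $\hat B\ge c_2L$ with high probability along a sequence of experiments, where $c_2>0$, then Theorem 1(b) and (c) hold along it for some $c_0>0$.

*Proof.* *A fixed parameter.* Fix $\xi\in\Xi$ with $B\ge c_2L$. The standardized error at $x_i$ is $s_i+v_i^\top z$, where
$$s_i=\frac{((H-I)F)_i}{\sqrt{H_{ii}}},\qquad v_i=\frac{He_i}{\sqrt{H_{ii}}},\qquad|v_i|\le1 .$$
We show that coverage with multiplier $\sqrt{2\ln L}+2c_0$ has probability at most $e^{-c\ln^2L}$. This is immediate if some $|s_i|>\ln L$, so assume otherwise.

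Choose $c_0$ so small that $16c_0^2J\le c_2L/2$ on $\Xi$, and let $S=\{i:|s_i|\ge4c_0\}$. Since $\sum_iH_{ii}s_i^2=B$, we have $\sum_{i\in S}H_{ii}\ge cL/\ln^2L$. For any orthogonal projection $\Pi$ of rank $l$, Lemma 7 gives
$$\sum_iH_{ii}\big(1-|(I-\Pi)v_i|^2\big)=\operatorname{tr}(H-H^2)+\operatorname{tr}(\Pi H^2)\le C+l .$$
We can therefore choose $\lfloor L/\ln^6L\rfloor$ indices in $S$ successively, so that each $v_i$ has squared distance at least $1-(\ln L)^{-3}$ from the span of its predecessors.

For these indices, Gram–Schmidt writes $v_i^\top z=\zeta_i+r_i$. The $\zeta_i$ are independent standard normal variables, and the $r_i$ are centered normal with variance at most $2(\ln L)^{-3}$. Except with probability $e^{-c\ln^3L}$, all $|r_i|\le c_0$. Coverage then requires
$$\operatorname{sign}(s_i)\,\zeta_i\le\sqrt{2\ln L}-c_0$$
for every chosen $i$. This has probability at most $\exp(-e^{c\sqrt{\ln L}})$, which proves the claim.

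For (c), the quantity $\|\mu-f\|_N$ is a 1-Lipschitz function of $z$ with mean square $\operatorname{tr}H^2+B\ge J+c_2L-C$. By Gaussian concentration, its square exceeds $J+c_2L/2$ except with probability $e^{-c\ln^2L}$. Recall that $J=\|\sigma\|_N^2\le CL$.

*The fitted parameter.* In the coordinates $(\ln\tau^2,\ln\theta)$, the set $\{\xi\in\Xi:B\ge c_2L\}$ contains an $L^{-6}$-net with at most $L^{16}$ points. By a union bound, both conclusions hold on the whole net with high probability. It remains to control the change between nearby parameters.

For signed measures $a,b$, put $\Gamma(a,b)=\tau^2\iint K_\theta\,da\,db$. The spectral measure of this kernel is $\tau^2\mathcal N(0,\theta)$. A derivative $\partial$ in either coordinate multiplies it by $1$ or by $(\omega^2/\theta-1)/2$. Splitting at $\omega^2=\theta L^3$ gives
$$|\partial\Gamma(a,b)|\le L^3\sqrt{\Gamma(a,a)\Gamma(b,b)}+\tau^2e^{-L^3/3}\|a\|_{TV}\|b\|_{TV}.$$

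Let $a$ be the unit mass at $x$ minus the kriging weights. Let $b$ have masses $(\tau^2\mathbf K+\Sigma)^{-1}\bar{\mathbf y}$ at the design points, and let $b_0=\mathbb Eb$. With these measures held fixed on the right-hand sides,
$$\partial\sigma^2=\partial\Gamma(a,a),\qquad\partial\mu=\partial\Gamma(a,b),\qquad\partial R=-\partial\Gamma(b_0,b_0).$$
We have $\Gamma(a,a)\le\sigma^2$, $\Gamma(b_0,b_0)\le R$, and $\Gamma(b,b)\le2R+2z^\top Hz$.

On $\mathcal E$ and within distance $L^{-6}$ of $\Xi$, the total variations and $\tau^2$ are at most $e^{CL^2}$, and $\sigma^2\ge c/N$. The formula for $\partial R$ first shows that $R\le CL^2$ in this neighborhood. The other two formulas then give $|\partial\ln\sigma|\le CL^3$ and $|\partial\mu|\le CL^4\sigma$.

Passing from $\hat\xi$ to the net thus changes $\mu$ by $O(L^{-2})\sigma$ and $\sigma$ by a factor $1+O(L^{-3})$. Both conclusions transfer to $\hat\xi$, after decreasing $c_0$ if necessary. □
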